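# Nesterov Extrapolation Can Destroy the Linear Convergence of Multi-convex Alternating Optimization for Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The monotonous Deep Learning Alternating Minimization (mDLAM) algorithm of Wang, Li and Zhao applies Nesterov extrapolation to each block and keeps the step only if the objective decreases. Its linear convergence has been credited to this extrapolation. We show that the extrapolation can instead prevent linear convergence.

For every penalty, tolerance and bounded range of step parameters, we construct a two-layer ReLU problem with square loss and weight decay, together with a starting point. Every run approaches its limiting objective value at the exact rate $k^{-2}$. Removing the extrapolation, or capping its weights below one, makes the convergence linear.

We then consider bounded square-loss runs whose output layer is nondegenerate and whose constraints and regularizers are eventually inactive. For these we determine the worst-case rates exactly: $k^{-12}$ for the objective and $k^{-2}$ for the iterates. Under a fixed step rule, both are attained on an open set of starting points from which the method without extrapolation converges linearly.

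## 1 Introduction

Alternating minimization trains a neural network by giving every layer its own auxiliary variables and updating one block at a time [1, 2]. The mDLAM algorithm [3] relaxes each activation equation to a band of half-width $\varepsilon$, which makes all subproblems convex. It adds Nesterov extrapolation with weights tending to one. A safeguard recomputes a block without extrapolation whenever the objective fails to decrease.

Theorem 2 of [3] asserts a linear rate for a locally strongly convex objective. Its proof takes $\varepsilon$ so large that the constraints never bind. However, the objective is not strongly convex on any open set when the last hidden layer is wider than the output. The reason is that the last activations can move in the kernel of the output weights without changing the objective. Two questions therefore remain.

**1. Does the linear rate hold without strong convexity?** One might expect so, because the safeguard tests every block separately and should discard harmful momentum.

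**2. If not, what is the best rate that can be proved?**

We answer the first question negatively, and the second exactly in an inactive-constraint regime. Momentum in a flat direction is invisible to the safeguard. If the other directions supply a strict decrease, however small, this momentum is never discarded, and it decays only like $k^{-3}$. We call this motion *coasting*.

The contributions of this paper are:

- **A $k^{-2}$ lower bound.** For every penalty, tolerance and bounded range of step parameters, there is an instance with active constraints on which every run satisfies $F^k-F^*\sim Ck^{-2}$. Here $F^*$ is the limiting objective value of the run. Capped weights give linear convergence on the same instance.
- **A $k^{-12}$ upper bound.** At any depth and width, bounded square-loss runs satisfy $F^k=O(k^{-12})$ if the output layer is nondegenerate and the constraints and regularizers are eventually inactive.
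- **A matching lower bound.** In that class, $F^k\sim Ck^{-12}$ holds on an open set of starting points, under a fixed step rule. This example also disproves a sufficient decrease inequality stated for mDLAM in [4].

The results extend to a class of weight sequences. For the weights $(k-1)/(k+\alpha-1)$ with $\alpha>1$, the exponents $2$ and $12$ become $\alpha-1$ and $4\alpha$.

Section 2 reviews earlier work, and Section 3 specifies the model and the algorithm. Section 4 states the results, Section 5 gives the two instances, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

**Alternating minimization for deep learning:** Taylor et al. [1] trained networks by ADMM, and Zeng et al. [2] proved convergence of block coordinate descent. The closest works are [3] and the analysis of Xu, Bao and Xing [4]. The latter replaces strong convexity by the Kurdyka–Łojasiewicz (KL) property and a $j$-step sufficient decrease condition. It obtains a linear rate for KL exponent $1/2$ and lists mDLAM as an example. Yan et al. [5] proposed a triple-inertial extension of mDLAM.

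**Extrapolation with bounded weights:** Xu and Yin [6] analyzed extrapolated block updates with a monotonicity requirement. For multi-convex problems they bound the weight by $\delta\sqrt{L^{k-1}/L^k}$, where $\delta<1$ and $L^k$ is the block Lipschitz constant. Wen, Chen and Pong [7] proved linear convergence for one block under an error bound, with weights uniformly below a threshold. That a cap gives linear convergence is thus an established principle. Our Lemma 3, and the sum of objective and squared step used in our upper bound, are versions of the tools in these papers. Our examples show that monotonicity cannot replace the cap.

**Extrapolation with weights tending to one:** The weights of mDLAM are those of FISTA [8]. Products of weights govern the analysis of Attouch and Cabot [9]. Without restart, the limiting differential equation has only polynomial rates even on quadratics [10]. FISTA can also have a worse local linear factor than the plain method [11]. Adaptive restart [12] is the usual remedy, and Bao et al. [13] study when gradient restart is never triggered. Gupta and Wojtowytsch [14] analyze tangential drift along a manifold of minimizers for constant momentum, where linear rates survive under their assumptions. Our setting differs in that the slow trajectory must pass the blockwise descent test forever.

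## 3 Model and Algorithms

| Notation | Description |
|---|---|
| $W_l,\ z_l,\ a_l$ | Weights, pre-activations and activations of layer $l$ |
| $\rho,\ \varepsilon$ | Penalty and tolerance |
| $X^k,\ F^k$ | All variables, and the objective, after $k$ iterations |
| $X^*,\ F^*$ | Their limits along the run under consideration |
| $\omega_k$ | Extrapolation weight |
| $\Pi_k,\ T_k$ | $\prod_{j=2}^k\omega_j$ and $\sum_{j\ge k}\Pi_j$, with $\Pi_1=1$ |

### 3.1 Inequality Approximation for Deep Learning

Samples are the columns of $a_0=x$. Norms are Euclidean or Frobenius unless marked otherwise. The problem of [3] is the following.

**Problem 1.**
$$
\min\ F=R(z_L;y)+\sum_{l=1}^L\Omega_l(W_l)+\sum_{l=1}^L\phi_l,
\qquad \phi_l=\frac\rho2\|z_l-W_la_{l-1}\|^2,
$$
subject to $|a_l-h_l(z_l)|\le\varepsilon$ entrywise for $l<L$.

The regularizers $\Omega_l\ge0$ are convex and continuous. Throughout, $L\ge2$ and $R=\frac c2\|z_L-y\|^2$ with $c>0$. We put $\lambda=\rho/(\rho+c)$.

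The standing assumptions of [3] are that the activations $h_l$ are quasilinear and that $F$ is coercive on the feasible set. Both of our instances satisfy them.

### 3.2 Alternating Optimization

Set $X^{-1}=X^0$. Iteration $k\ge0$ updates $W_1,z_1,a_1,\dots,W_L,z_L$ in this order. For a block $\xi$, it first forms $\bar\xi=\xi^k+\omega_k(\xi^k-\xi^{k-1})$.

**1. Update $W_l$.** Minimize the sum of $\Omega_l$ and the quadratic model
$$\phi_l(\bar W_l)+\langle\nabla\phi_l(\bar W_l),W_l-\bar W_l\rangle+\tfrac\theta2\|W_l-\bar W_l\|^2 .$$

**2. Update $z_l$.** Minimize $F$ over the feasible $z_l$. The quadratic model used in [3] is exact for this block, so extrapolation has no effect on it.

**3. Update $a_l$.** Project $\bar a_l-\nabla\phi_{l+1}(\bar a_l)/\tau$ onto the band around $h_l(z_l^{k+1})$. This minimizes the analogous model, with parameter $\tau$, over the band.

An update is *accepted* if it strictly decreases $F$. Otherwise it is recomputed with $\bar\xi=\xi^k$.

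Let $\ell$ be the block Lipschitz constant. It equals $\rho\|a_{l-1}^{k+1}\|_{\rm op}^2$ for $W_l$ and $\rho\|W_{l+1}^k\|_{\rm op}^2$ for $a_l$.

**Assumption 1 (Step parameters).** At each computed point, the quadratic model is at least the function it approximates. For a fixed $\Gamma\ge1$, all parameters $\theta,\tau$ lie in $[\ell/\Gamma,\Gamma\ell]$.

We call such a run *$\Gamma$-admissible*. The first condition is the backtracking test of [3], and the choice $\ell$ always passes it.

**Assumption 2 (Weights).** The weights satisfy
$$0=\omega_1<\omega_2\le\omega_3\le\cdots<1,\qquad\omega_k\to1,\qquad T_1<\infty,$$
and $1-\omega_k\le C_\omega(1-\omega_{k+1})$ for some constant $C_\omega$.

mDLAM uses $\omega_k=(s_k-1)/s_{k+1}$, where $s_0=0$ and $s_{k+1}=(1+\sqrt{1+4s_k^2})/2$. By *capped weights* we mean $\min(\omega_k,\bar\omega)$ for a fixed $\bar\omega\in[0,1)$. The choice $\bar\omega=0$ removes the extrapolation.

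## 4 Convergence Analysis

### 4.1 Convergence Properties

**Lemma 1 (Weights).** The weights of mDLAM satisfy Assumption 2, with
$$
\Pi_k=\frac{s_2}{s_k^2s_{k+1}}\sim\frac{8s_2}{k^3},
\qquad T_k=\frac{s_2}{s_k^2}\sim\frac{4s_2}{k^2}.
$$
Every sequence satisfying Assumption 2 has $\Pi_{k-1}\le(1-\omega_k)T_{k-1}$ for $k\ge2$. In particular, $T_k/T_{k-1}\to1$.

Thus $\Pi_k$ measures the speed of coasting, and $T_k$ the distance still to be covered.

For the output layer, write $a=a_{L-1}$ and $W=W_L$. Define the velocities $u^k=a^k-a^{k-1}$ and $v^k=W^k-W^{k-1}$. The three successive residuals in iteration $k$ are
$$
r_k=z_L^k-W^ka^k,\qquad r_k'=z_L^k-W^ka^{k+1},\qquad r_k''=z_L^k-W^{k+1}a^{k+1}.
$$
Put $A_k=r_k-r_k'=W^ku^{k+1}$ and $B_k=r_k'-r_k''=v^{k+1}a^{k+1}$.

**Lemma 2 (Residual recursion).** Suppose that $z_L^k$ minimizes $F$ with the other variables fixed, as it does for every $k\ge1$. Then
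$$
r_{k+1}=\lambda r_k+(1-\lambda)r_k'',\qquad
(R+\phi_L)(X^k)=\frac{\rho\|r_k\|^2}{2(1-\lambda)}. \tag{1}
$$
For $k\ge1$ we also have
$$
W^ku^k=A_{k-1}+v^ku^k,\qquad v^ka^{k+1}=B_{k-1}+v^ku^{k+1}. \tag{2}
$$

**Lemma 3 (Velocity bound).** Let $g(\xi)=\frac12\|z-\mathcal A\xi\|^2$ with $\mathcal A$ linear. Let $\bar\xi=\xi+\omega u$ and $\xi^+=\bar\xi-\nabla g(\bar\xi)/\tau$. If the backtracking test holds at $\xi^+$, then
$$
\|\xi^+-\xi\|^2\le\omega^2\Big(\|u\|^2-\frac{\|\mathcal Au\|^2}{\tau}\Big)+\frac2\tau\big(g(\xi)-g(\xi^+)\big).
$$

### 4.2 Convergence Rates of the mDLAM Algorithm

Fix weights satisfying Assumption 2. The first theorem holds for all admissible choices of step parameters simultaneously.

**Theorem 1 (Lower bound with active constraints).** Let $\rho,\varepsilon>0$ and $\Gamma\ge1$. There are a two-layer ReLU instance and a feasible starting point with the following properties. The instance has two hidden units, two samples, square loss, and the same weight decay on both layers.

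(a) Every $\Gamma$-admissible run converges and satisfies $F^k-F^*\sim CT_k$, where $C>0$ depends on the run. For the weights of mDLAM, this rate is exactly $k^{-2}$.

(b) With capped weights, $X^k$ and $F^k$ converge R-linearly in every $\Gamma$-admissible run.

We next consider inactive constraints. Call a run *eventually free* if two conditions hold for all large $k$. First, $\Omega_l(W_l^k)=0$ for every $l$. Second, deleting the constraints and regularizers does not change the solution of any subproblem that the run solves.

**Theorem 2 (Upper bound).** Consider a bounded, $\Gamma$-admissible, eventually free run, with any depth, widths and number of samples. Suppose that for some $\sigma>0$ and all large $k$,
$$W_L^k(W_L^k)^{\mathsf T}\succeq\sigma^2I\qquad\text{and}\qquad\|a_{L-1}^k\|_{\rm op}\ge\sigma .$$
Then the run converges, and
$$F^k=O(\Pi_k^4),\qquad\|X^k-X^*\|=O(T_k).$$
For the weights of mDLAM, these bounds are $O(k^{-12})$ and $O(k^{-2})$. A run with capped weights that satisfies the same hypotheses converges R-linearly.

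Neither polynomial bound can be improved.

**Theorem 3 (Matching lower bound).** Let $\rho,\varepsilon_0>0$ and $\Gamma>1$. There are a two-layer ReLU instance with square loss, a number $\gamma\in(1,\Gamma]$, and a nonempty open set of starting points with the following properties. Take any $\varepsilon\ge\varepsilon_0$, and set every step parameter to $\gamma\ell$.

(a) The run satisfies the hypotheses of Theorem 2, and
$$F^k\sim C\Pi_k^4,\qquad\|W_2^k-W_2^*\|\sim C'T_k$$
for some $C,C'>0$. For the weights of mDLAM, these rates are exactly $k^{-12}$ and $k^{-2}$.

(b) Without extrapolation, $F^k\to0$ Q-linearly.

The exponent $12$ arises as follows. Both $W$ and $a$ coast at speed $k^{-3}$. By (2), the product of their velocities feeds a residual of size $k^{-6}$. The objective is quadratic in this residual.

### 4.3 Discussion

**1. Polynomial rates versus the linear rate of [3].** Our instances do not satisfy the strong convexity hypothesis of [3, Theorem 2]. They refute the accompanying claim that the square loss suffices for its conclusion in the large-tolerance regime of its proof. Since the constraints never bind in Theorem 3, that theorem also covers any tolerance schedule bounded below by $\varepsilon_0$. This includes the schedule used in the experiments of [3].

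**2. Monotonicity versus sufficient decrease.** Condition A1 of [4] requires a constant $c_1>0$ with
$$c_1\operatorname{dist}(0,\partial F(X^{k+j}))^2\le F^k-F^{k+j}$$
for all large $k$. Example 3.3 of [4] states it for mDLAM with $j=2$.

In Theorem 3 it fails for every $j$. By (1), the gradient in $a$ alone has squared norm comparable to $F^k$, whereas $F^k-F^{k+j}=o(F^k)$. The gap is that the decrease constants in [3, Lemma 1] depend on $k$ and can tend to zero. The abstract theorems of [4] are unaffected.

**3. Scope of the results.** Theorem 1 measures each run against its own limit, as [3] does. Those limits need not agree, and the limit in part (a) is not a local minimizer. In Theorem 3, both methods converge to the global minimum value $0$.

We prove no general upper bound when constraints stay active. The lower bounds are asymptotic and have small constants, so they say nothing about a run of a few hundred iterations.

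## 5 Examples

We normalize $\rho=1$, and $\varepsilon=1$ or $\varepsilon_0=1$. Appendix B shows that this loses no generality. Both networks have two hidden ReLU units and one output, and we identify $W_2$ with a vector $w\in\mathbb R^2$.

### 5.1 Data and Parameter Settings for Theorem 1

Let $\eta=1/(100\Gamma)$ and $c=\eta/(1-\eta)$, so that $\lambda=1-\eta$. Take $x=I_2$ and $\Omega_l=\frac\mu2\|W_l\|^2$. Set
$$
W_1^0=0,\qquad
z_1^0=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad
a_1^0=\begin{pmatrix}2&2\\2&0\end{pmatrix},\qquad w^0=(1,1),
$$
$$
z_2^0=(4+\mu/2,\ 2+\delta),\qquad y=z_2^0+c^{-1}(\mu/2,\ \delta).
$$
The constant $\mu$ is large in terms of $\Gamma$. Then $\delta>0$ is small in terms of $\Gamma$ and the weights.

The first sample holds $w$ near $(1,1)$. For the second sample, the band blocks one activation and leaves the other free. This creates velocity in the kernel of $w$. The resulting coasting releases a pre-activation on which weight decay is pulling, so it changes $F$ to first order.

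### 5.2 Data and Parameter Settings for Theorem 3

Let $\lambda>0$ be small, and put $c=(1-\lambda)/\lambda$, $q=\lambda^2$ and $\gamma=1/(1-q)$. Take one sample, with
$$x=1,\qquad y=-1+\frac{\lambda^{1/2}}{1-\lambda}.$$
Start from the forward pass
$$W_1^0=z_1^0=a_1^0=(1,0),\qquad w^0=(-1,1),\qquad z_2^0=-1.$$
The regularizers $\Omega_l=\max(\|W_l\|-3,0)$ serve only to make $F$ coercive.

Each residual has a transient part and a part caused by coasting. Cancellation between the two could trigger the safeguard. The parameters make their leading terms half-integer and integer powers of $\lambda$, respectively, which rules out such cancellation.

## 6 Conclusion

Blockwise monotonicity does not give mDLAM a linear rate. Extrapolation can turn linear convergence into the rate $k^{-2}$ when constraints are active. For the nondegenerate, eventually free square-loss runs of Theorem 2, the exact worst-case rate is $k^{-12}$. Under the hypotheses of Theorems 1 and 2, any cap below one on the weights gives linear convergence.

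# Appendix

## A Definitions

We write $f\sim g$ when $f/g\to1$. Convergence is *R-linear* if the error is $O(\vartheta^k)$ for some $\vartheta<1$. It is *Q-linear* if the error eventually contracts by such a factor at every step.

The coordinates of $p\in\mathbb R^2$ are $p_{(1)}$ and $p_{(2)}$. Put $p^\perp=(-p_{(2)},p_{(1)})$ and $p\times u=p^\perp\cdot u$. For $p\ne0$,
$$
u=\frac{(p\cdot u)\,p+(p\times u)\,p^\perp}{\|p\|^2}. \tag{3}
$$

## B Preliminary Results

**Scaling.** Dividing $F,\theta,\tau$ by $\rho$ leaves the iterates unchanged. For ReLU networks, we may also multiply $x,y,z_l,a_l,\varepsilon$ by $t>0$ and multiply $\Omega_l,\theta$ by $t^2$. This maps runs to runs and multiplies $F$ by $t^2$. Both operations preserve the ratios $\theta/\ell$ and $\tau/\ell$. We therefore take $\rho=1$ in Appendix C, with the normalizations of Section 5.

**Lemma 4 (Comparison).** Suppose that $0\le p_{k+1}\le\vartheta\max(p_k,p_{k-1})+Ct_k$, where $0<\vartheta<1$ and $t_k>0$. If $t_{k+1}/t_k\to1$, then $p_k=O(t_k)$. If $t_k\to0$ R-linearly, then so does $p_k$.

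*Proof.* In the first case, $\vartheta\max(t_k,t_{k-1})\le\frac{1+\vartheta}2t_{k+1}$ and $t_k\le2t_{k+1}$ for large $k$. Induction gives $p_k\le Mt_k$ for a large $M$. In the second case, use the same induction with $\zeta^k$, where $\sqrt\vartheta<\zeta<1$ and $t_k=O(\zeta^k)$. ∎

## C Main Proofs

### Proof of Lemma 1

The identity $s_k^2-s_k=s_{k-1}^2$ gives $\omega_k=s_{k-1}^2/(s_ks_{k+1})$. Telescoping yields
$$\Pi_k=\frac{s_2}{s_k^2s_{k+1}}=s_2\big(s_k^{-2}-s_{k+1}^{-2}\big),$$
and hence the formula for $T_k$.

The difference $s_{k+1}-s_k=(1+\sqrt{1-1/s_{k+1}})^{-1}$ decreases to $1/2$. Thus $s_k\sim k/2$. Moreover, $1-\omega_k=(1+s_{k+1}-s_k)/s_{k+1}$ is decreasing and asymptotic to $3/k$. This verifies Assumption 2.

For general weights, monotonicity gives $T_{k-1}\ge\Pi_{k-1}\sum_{j\ge0}\omega_k^j$, which is the stated inequality. ∎

### Proof of Lemma 2

Optimality in $z_L$ gives $y-z_L^k=\rho r_k/c$ and $z_L^{k+1}=\lambda W^{k+1}a^{k+1}+(1-\lambda)y$. Hence $r_{k+1}=(1-\lambda)(\rho r_k/c+r_k'')$, and both parts of (1) follow. For (2), substitute $W^k=W^{k-1}+v^k$ and $a^{k+1}=a^k+u^{k+1}$. ∎

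### Proof of Lemma 3

Let $Q$ be the quadratic model at $\bar\xi$. Since $\xi^+$ minimizes $Q$,
$$Q(\xi)=Q(\xi^+)+\tfrac\tau2\|\xi-\xi^+\|^2\ge g(\xi^+)+\tfrac\tau2\|\xi-\xi^+\|^2 .$$
Since $g$ is quadratic, $Q(\xi)=g(\xi)+\frac{\omega^2}2(\tau\|u\|^2-\|\mathcal Au\|^2)$. Combining the two proves the lemma. ∎

### Proof of Theorem 1

Use the instance of Section 5.1. In this proof, $a,u,r,r',r'',A$ refer to the second sample only. Put
$$b=(2,2),\qquad e_k=w^k-(1,1),\qquad\beta=1-\eta^2,\qquad S=\sum_{j\ge1}\beta^j/\Pi_j .$$
The sum $S$ is finite because $\omega_j\to1$. We require $2\Gamma\delta(1+ST_1)\le1/10$. The choice of $y$ makes (1) valid at $k=0$ as well.

**Step 1: The activation update is always accepted.** This step applies to the original and to the capped weights. We write $\omega$ for the weight used in iteration $k$, while $\Pi_k$ and $S$ always refer to the original weights. We prove the following by strong induction on $k$.

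- (i) The first column of $a_1^k$ is $b$. Also $u^k_{(1)}\le0$ and $\sum_{j\le k}\|u^j\|\le1/10$.
- (ii) The entries of $W_1^k$ lie in $[-\frac12,\frac12]$, and those of $z_1^k$ lie in $[0,1]$. Both $(2,2)$ entries are zero.
- (iii) We have $r_k>0$ and $\|e_k\|\le\eta r_k$. If $k\ge1$, then $(1-2\eta)r_{k-1}\le r_k\le\beta r_{k-1}$ and $|r'_{k-1}|\le r_{k-1}$.

These hold at $k=0$. Assume them up to $k$. Then $r_k\le\delta\beta^k$ and $\|e_k\|\le1/10$.

*First layer.* Whether or not the extrapolation is accepted,
$$
W_1^{k+1}=\frac{(\theta-1)\bar W_1+z_1^k}{\theta+\mu},\qquad|\theta-1|\le\Gamma. \tag{4}
$$
For $\mu\ge12\Gamma$, this preserves the assertions about $W_1$ in (ii).

The $z_1$ update projects $W_1^{k+1}$ entrywise onto the feasible intervals. Its $(2,2)$ entry stays zero. Each other entry equals the corresponding entry of $a_1^k$ minus one, because that entry of $a_1^k$ lies in $[1.9,2]$. This proves (ii) at $k+1$. It also shows that these three activations cannot increase in the next update.

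*Activations.* The output variable of the first sample is $4+\mu/2+\lambda b\cdot e_k$. Its residual is $\mu/2-\eta\,b\cdot e_k>0$. The gradient step pushes both of its activations upward, so they are clipped back to $b$.

For the second sample, let $\bar a=a^k+\omega u^k$, and let $\bar r=r_k-\omega w^k\cdot u^k$ be its residual. For $k\ge1$, (2) gives
$$\bar r=(r_k-r_{k-1})+(1-\omega)r_{k-1}+\omega r'_{k-1}-\omega\,v^k\cdot u^k .$$
Since $\|v^k\|\le2\eta r_{k-1}$, it follows that
$$|\bar r|\le(1+3\eta)r_{k-1}\le(1+6\eta)r_k .$$
For $k=0$ we simply have $\bar r=r_0$.

The gradient step $\bar rw^k/\tau$ has length at most $2\Gamma r_k\le1/10$. Hence the only bound that can bind is $a^{k+1}_{(1)}\le a^k_{(1)}$, and $\bar a$ satisfies it. Writing $w=w^k$, the trial point is $\bar a+d_k$, where
$$
d_k=\frac{\bar r}\tau\big(\chi w_{(1)},\,w_{(2)}\big),\qquad
0\le\chi\le1,\qquad\chi=1\text{ if }\bar r\le0. \tag{5}
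$$
Its residual is $(1-t)\bar r$, with
$$t=\frac{\chi w_{(1)}^2+w_{(2)}^2}\tau\ge\frac1{3\Gamma}\ge33\eta .$$
The backtracking test reads $(w\cdot d_k)^2\le\tau\|d_k\|^2$. It implies $t^2\bar r^2\le t\bar r^2$, so $t\le1$ unless $\bar r=0$. Therefore the trial residual satisfies
$$|r_k'|\le(1-33\eta)(1+6\eta)r_k\le(1-27\eta)r_k,$$
and the update is accepted.

Thus $u^{k+1}=\omega u^k+d_k$, with $\|d_k\|\le2\Gamma\delta\beta^k$. Unrolling and using $\omega_1=0$ gives
$$
\|u^1\|\le2\Gamma\delta,\qquad\|u^{k+1}\|\le2\Gamma\delta S\Pi_k\quad(k\ge1). \tag{6}
$$
This proves (i) at $k+1$.

*Output weights.* Let $\bar e=\bar w-(1,1)$, where $\bar w$ is the base point finally used. Since $\frac\mu2b=\mu(1,1)$, the update reads
$$
(\theta+\mu)e_{k+1}=\theta\bar e+\big[b\cdot(\lambda e_k-\bar e)\big]b+\big[r_k'+(e_k-\bar e)\cdot a^{k+1}\big]a^{k+1}.
$$
Here $\theta\le13\Gamma$, $\|a^{k+1}\|\le3$ and $\|\bar e\|\le2\|e_k\|+\|e_{k-1}\|$. The right side therefore has norm at most $C_\Gamma r_k$, where $C_\Gamma$ depends only on $\Gamma$. Choose $\mu$ so large that $\|e_{k+1}\|\le\eta r_k/2$. Then
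$$|r_k''|\le|r_k'|+3\|v^{k+1}\|\le(1-\eta)r_k .$$
By (1), $(1-2\eta)r_k\le r_{k+1}\le\beta r_k$. This proves (iii) at $k+1$ and completes the induction.

**Step 2: Convergence.** By (6), $a^k$ converges, and hence so does $z_1^k$. The variables $w^k$ and $z_2^k$ converge R-linearly. Put $W_1^*=z_1^*/(1+\mu)$ and $p_k=\|W_1^k-W_1^*\|$. Equation (4) gives
$$
p_{k+1}\le\tfrac14\max(p_k,p_{k-1})+\|z_1^k-z_1^*\|. \tag{7}
$$

With capped weights, $\|u^{k+1}\|\le2\Gamma\delta(k+1)\max(\beta,\bar\omega)^k$. By (7) and Lemma 4, all variables converge R-linearly. So does the polynomial $F$, which proves (b).

With the original weights, (6), (7) and Lemma 4 give $\|X^k-X^*\|=O(T_k)$.

**Step 3: The coasting velocity is nonzero.** Use the original weights, and put $N_k=w^k\times u^{k+1}$.

In iteration $1$ we have $\omega_1=0$ and $\bar r=r_1>0$, so $\chi=0$ in (5). Hence
$$N_1=w^1_{(1)}w^1_{(2)}r_1/\tau\ge\delta/(4\Gamma).$$
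For $k\ge2$,
$$
\frac{N_k}{\Pi_k}-\frac{N_{k-1}}{\Pi_{k-1}}=\frac{v^k\times u^k}{\Pi_{k-1}}+\frac{w^k\times d_k}{\Pi_k}.
$$
The last term is nonnegative by (5), and it is summable because $S<\infty$. The first term on the right has absolute value at most $4\eta\Gamma S\delta^2\beta^{k-1}$. Consequently,
$$\frac{N_k}{\Pi_k}\to N\ge\frac\delta{4\Gamma}-\frac{4\Gamma S\delta^2}\eta,$$
and $N>0$ for small $\delta$.

Also $w^k\cdot u^{k+1}=A_k=O(\beta^k)=o(\Pi_k)$. By (3), $u^{k+1}/\Pi_k\to\frac N2(-1,1)$. Therefore $a^k_{(1)}-a^*_{(1)}\sim\frac N2T_k$.

**Step 4: The objective.** At $X^*$, the derivatives of $F$ in $W_1$, $w$, $z_2$ and $a$ vanish. The only other variable that moves is the $(1,2)$ entry of $z_1^k$, which equals $a^{k-1}_{(1)}-1$. Taylor expansion gives
$$
F^k-F^*=\frac\mu{1+\mu}\big(a^*_{(1)}-1\big)\big(a^{k-1}_{(1)}-a^*_{(1)}\big)+O(T_k^2).
$$
Since $a^*_{(1)}\ge1.9$ and $T_{k-1}\sim T_k$, this proves (a). ∎

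### Proof of Theorem 2

All indices are large, and $C$ denotes constants that do not depend on $k$.

One free iteration makes $\phi_l=0$ for every $l<L$. Afterwards, no block appearing in these terms can strictly decrease $F$, and its unextrapolated update leaves it fixed. Only $a$, $W$ and $z_L$ move, and $F^k=\|r_k\|^2/(2(1-\lambda))$.

The step parameters of $a$ and $W$ lie in a compact subinterval of $(0,\infty)$. Let $2/b$ be a positive lower bound for them. Every block update is nonincreasing, either by the safeguard or by Lemma 3 with $\omega=0$.

Put $K_k=\|u^k\|^2+\|v^k\|^2$. Applying Lemma 3 to both blocks gives
$$
K_{k+1}\le\omega_k^2K_k+b(F^k-F^{k+1}). \tag{8}
$$

**Step 1: The objective is controlled by $K_k^2$.** Let $P_k$ be the orthogonal projector onto the row space of $W^k$, and put $n_k=\|P_{k-1}u^k\|^2$. Let $\omega\in\{0,\omega_k\}$ be the weight finally used for $a$. Then
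$$
\tau(u^{k+1}-\omega u^k)=(W^k)^{\mathsf T}(r_k-\omega W^ku^k). \tag{9}
$$
In particular, $(I-P_k)u^{k+1}=\omega(I-P_k)u^k$. Subtract the squared norm of this identity from the inequality of Lemma 3. With $\eta=\min(\frac12,\sigma^2/\sup\tau)$, we obtain
$$n_{k+1}\le(1-\eta)\|P_ku^k\|^2+b(F^k-F^{k+1}).$$

Since $W^k(I-P_{k-1})=v^k(I-P_{k-1})$, we have
$$\|P_ku^k\|\le\sqrt{n_k}+\sigma^{-1}\|W^k(I-P_{k-1})u^k\|\le\sqrt{n_k}+K_k/\sigma .$$
Young's inequality now gives
$$
n_{k+1}\le(1-\eta/2)n_k+CK_k^2+b(F^k-F^{k+1}). \tag{10}
$$
Equation (9) also gives $\|r_k\|\le C(\|P_ku^k\|+\|P_ku^{k+1}\|)$. Hence
$$
F^k\le C(n_k+n_{k+1}+K_k^2). \tag{11}
$$

Put $D_k=(1-\eta/4)n_k+bF^k$. By (10),
$$D_{k+1}\le D_k-\tfrac\eta4(n_k+n_{k+1})+CK_k^2 .$$
Together with (11), this yields a constant $\kappa\in(0,\frac12)$ such that
$$
D_{k+1}\le(1-2\kappa)D_k+CK_k^2. \tag{12}
$$

**Step 2: Decay of $K_k$.** Put $\nu_k=1-\omega_k^2$ and $H_k=K_k+bF^k$. By (8), $H_{k+1}\le H_k-\nu_kK_k$, so $\sum\nu_kK_k<\infty$. Inequality (8) also gives $H_{k+1}\le\omega_k^2H_k+\nu_kD_k$.

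Let $J_k=H_k+\nu_kD_k/\kappa$. Since $\nu_k$ is nonincreasing, (12) implies
$$
J_{k+1}\le\omega_k^2H_k+(1-\kappa)\frac{\nu_kD_k}\kappa+C\nu_kK_k^2
\le\big(\max(\omega_k^2,1-\kappa)+C\nu_kK_k\big)J_k .
$$
Summability of $\nu_kK_k$ then gives
$$K_k\le J_k\le C\prod_{1\le j<k}\max(\omega_j^2,1-\kappa).$$

For the original weights, this says that $K_k=O(\Pi_k^2)$. By (12) and Lemma 4, $F^k=O(\Pi_k^4)$. Summing the velocities shows that $a^k$ and $W^k$ converge with error $O(T_k)$. Finally, $z_L^k-y=-r_k/c=O(\Pi_k^2)$.

Capped weights are also nondecreasing, so the same estimates apply. They show that $K_k$ and $D_k$ decay R-linearly, and hence so does the error of the iterates. ∎

### Proof of Theorem 3

Use the instance of Section 5.2, with $\lambda$ small enough that $\gamma\le\Gamma$. The variables $W_1,z_1$ never move. Iteration $0$ changes only $z_2$ and gives $r_1=\lambda^{1/2}$.

We study the recursion in which the $a$ and $w$ updates are free and always accepted. We will show that its total movement is $O(\lambda^{1/2})$ and that
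$$
|r_k|>|r_k'|>|r_k''|\qquad(k\ge1). \tag{13}
$$
The first fact keeps the constraints and regularizers inactive and keeps $a,w$ away from zero. The second says that both safeguard tests pass. Together they identify the recursion with the actual run and verify the hypotheses of Theorem 2.

Put $f_k=u^k\cdot v^k$, $f_k'=u^{k+1}\cdot v^k$ and $p=q/(1-q)$. Each gradient step multiplies the extrapolated residual by $q$. By (2),
$$
r_k'=q(r_k-\omega_kA_{k-1}-\omega_kf_k),\qquad
r_k''=q(r_k'-\omega_kB_{k-1}-\omega_kf_k'), \tag{14}
$$
$$
u^{k+1}=\omega_ku^k+\frac{r_k'\,w^k}{p\|w^k\|^2},\qquad
v^{k+1}=\omega_kv^k+\frac{r_k''\,a^{k+1}}{p\|a^{k+1}\|^2}. \tag{15}
$$
The flat components $U_k=w^k\times u^{k+1}$ and $V_k=a^{k+1}\times v^{k+1}$ therefore satisfy
$$
U_k=\omega_k(U_{k-1}+v^k\times u^k),\qquad
V_k=\omega_k(V_{k-1}+u^{k+1}\times v^k). \tag{16}
$$

**Step 1: The transient.** We claim that for each fixed $k\ge2$, as $\lambda\to0$,
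$$
\begin{aligned}
r_k&=\lambda^{k-1/2}(1+o(1))-\tfrac18\Pi_{k-1}^2\lambda^9+o(\lambda^9),\\
r_k'&=-\omega_k\lambda^{k+1/2}(1+o(1))-\tfrac18\Pi_{k-1}\Pi_k\lambda^9+o(\lambda^9),\\
r_k''&=O(\lambda^{k+3/2})-\tfrac18\Pi_k^2\lambda^9+o(\lambda^9),\\
U_k&\sim\tfrac12\Pi_k\lambda^3,\qquad V_k\sim-\tfrac12\Pi_k\lambda^4 .
\end{aligned} \tag{17}
$$
All steps in this induction are $O(\lambda^{1/2})$, so $w^k\to(-1,1)$ and $a^k\to(1,0)$.

Since $\omega_1=0$, we have $r_1'=\lambda^{5/2}$, $r_1''=\lambda^{9/2}$ and $U_1=V_1=0$. Moreover,
$$u^2=\tfrac12\lambda^{1/2}\big((-1,1)+o(1)\big),\qquad v^2=\lambda^{5/2}\big((1,0)+o(1)\big).$$
Equations (1), (14) and (16) give
$$r_2\sim\lambda^{3/2},\qquad r_2'\sim-\omega_2\lambda^{5/2},\qquad U_2\sim\tfrac12\omega_2\lambda^3 .$$
By (3), $u^3=\frac12\lambda^{3/2}((-1,1)+o(1))$. Hence $V_2\sim-\frac12\omega_2\lambda^4$ and $r_2''=O(\lambda^{9/2})$. This proves (17) for $k=2$.

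Let $k\ge3$, and assume (17) at $k-1$. Equation (1) gives the formula for $r_k$. We also have
$$A_{k-1}=\lambda^{k-3/2}(1+o(1))+O(\lambda^9),\qquad B_{k-1}=O(\lambda^{k-1/2}+\lambda^9).$$
By (3),
$$
\begin{aligned}
u^k&=O(\lambda^{k-3/2})-\tfrac14\Pi_{k-1}\lambda^3(1,1)+o(\lambda^3),\\
v^k&=O(\lambda^{k-1/2})-\tfrac12\Pi_{k-1}\lambda^4(0,1)+o(\lambda^4).
\end{aligned} \tag{18}
$$
Thus
$$f_k=\tfrac18\Pi_{k-1}^2\lambda^7+o(\lambda^7)+O(\lambda^{k+1}),\qquad v^k\times u^k=O(\lambda^4).$$
Equations (14) and (16) give the formulas for $r_k'$ and $U_k$. By (3), the first line of (18) then holds at $k+1$. Consequently,
$$f_k'=\tfrac18\Pi_{k-1}\Pi_k\lambda^7+o(\lambda^7)+O(\lambda^{k+1}),\qquad u^{k+1}\times v^k=O(\lambda^5).$$
These give the formulas for $r_k''$ and $V_k$, which proves (17).

We now check (13) for $k\le10$. For $k\le8$, the three residuals vanish to successively higher orders in $\lambda$. For $k=9$, the residual $r_9$ has order $\lambda^{17/2}$ and the other two have order $\lambda^9$. For $k=10$, all three have order $\lambda^9$. The comparisons at order $\lambda^9$ follow from $\Pi_{k-1}^2>\Pi_{k-1}\Pi_k>\Pi_k^2$. Hence (13) holds for $k\le10$ when $\lambda$ is small.

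**Step 2: Coasting continues forever.** Put $\Delta_k=1-\omega_k$ and $m_k=\|u^k\|+\|v^k\|$. We prove the following for all $k\ge11$:

- (i) $f_k>0$ and $m_k\le q\Pi_{k-1}\prod_{1\le j<k}(1+\Pi_j)$.
- (ii) $|A_{k-1}|+|B_{k-1}|\le Mq\Delta_kf_k$.
- (iii) $|r_k+pf_k|\le\frac12q\Delta_kf_k$.

Here $M\ge8C_\omega/\omega_2^2$ is a constant depending only on the weights. Step 1 gives
$$m_{11}=O(\lambda^3),\qquad f_{11}\sim\tfrac18\Pi_{10}^2\lambda^7,\qquad|A_{10}|+|B_{10}|=O(\lambda^9),\qquad r_{11}+pf_{11}=o(\lambda^9).$$
So we can fix $M$ such that (i)–(iii) hold strictly at $k=11$ for all small $\lambda$.

From now on, implied constants depend only on the weights, and not on $k$ or $\lambda$. Assume (i)–(iii) up to $k$. By (i) and Lemma 1,
$$m_k=O(q\Pi_{k-1})=O(q\Delta_k).$$
The movement since iteration $11$ is $O(q)$, so the norms in the denominators of (15) stay bounded below.

Use the identity $q(p+\omega_k)=p\omega_k+qp\Delta_k$ in (14). It gives
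$$
r_k'=-p\omega_kf_k+O(q^2\Delta_kf_k). \tag{19}
$$
By (15), $u^{k+1}=\omega_ku^k+O(f_k)$. Hence $f_k'=\omega_kf_k+O(q\Delta_kf_k)$, and (14) gives
$$
r_k''=-p\omega_k^2f_k+O(q^2\Delta_kf_k). \tag{20}
$$
Recall that $\omega_k\ge\omega_2>0$. For small $\lambda$, (iii), (19) and (20) imply
$$
-2q\Delta_kf_k\le A_k<0,\qquad-2q\Delta_kf_k\le B_k<0,\qquad r_k''<0. \tag{21}
$$
Thus $r_k<r_k'<r_k''<0$, which proves (13) at $k$.

Next, (15) gives $v^{k+1}=\omega_kv^k+O(f_k)$. Since $f_k\le m_k^2$,
$$
f_{k+1}=\omega_k^2f_k\big(1+O(m_k)\big),\qquad
m_{k+1}\le\omega_km_k\big(1+O(m_k)\big). \tag{22}
$$
For small $\lambda$, this proves (i) at $k+1$. It also gives
$$\Delta_kf_k\le\frac{2C_\omega}{\omega_2^2}\,\Delta_{k+1}f_{k+1},$$
so (21) proves (ii) at $k+1$. Finally, (1) can be written as $r_{k+1}=r_k''+\lambda(A_k+B_k)$. By (20)–(22),
$$r_{k+1}+pf_{k+1}=O(\lambda q\Delta_kf_k).$$
This proves (iii) at $k+1$ for small $\lambda$, uniformly in $k$. The induction is complete, and the total movement is $O(\lambda^{1/2})$.

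**Step 3: The rates.** Fix such a $\lambda$. Since $\sum m_k<\infty$, (22) shows that $f_k/\Pi_{k-1}^2$ has a positive limit. By (iii) and $\Delta_k\to0$, we have $r_k\sim-pf_k$. Equation (1) now gives $F^k\sim C\Pi_k^4$ with $C>0$.

By (15), the increments of $u^k/\Pi_{k-1}$ and $v^k/\Pi_{k-1}$ are $O(\Pi_k)$, so both sequences converge. Their limits have positive inner product and are therefore nonzero. Summing the velocities gives $\|w^k-w^*\|\sim C'T_k$ with $C'>0$.

Now perturb the starting point. Iteration $0$ has no extrapolation, and afterwards $W_1,z_1$ are fixed with $\phi_1=0$. The iterates of the recursion up to $X^{11}$ depend continuously on the starting point. The inequalities (13) for $k\le10$ and (i)–(iii) at $k=11$ are strict, so they persist in a neighborhood. Steps 2 and 3 apply unchanged there, which proves (a).

Without extrapolation, $r_k''=q^2r_k$. Hence
$$r_{k+1}=\big(\lambda+(1-\lambda)q^2\big)r_k\qquad(k\ge1).$$
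The steps are $O(|r_k|)$, so the total movement is again small and the run is free. By (1), $F^k$ contracts by the constant factor $(\lambda+(1-\lambda)q^2)^2<1$. This proves (b). ∎
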